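# Lazy Inference in Multiply Sectioned Bayesian Networks with Many-Valued Variables: Lower Bounds for Symmetric Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how far symmetric methods can improve on lazy inference with double-linked junction forests (DLJFs). A symmetric method treats the states of each variable alike and indexes an agent's data only by that agent's variables. It may use any numerical operation and unlimited prior communication. Our bounds hold for every multiply sectioned Bayesian network in which a variable of moral degree $d$ has at least $2^{\max(2,d)}+2$ states and every variable may receive a likelihood finding. We prove that symmetric autonomous inference costs at least $5/6$ of the total table size of the agent's best inference junction tree, even with an additive error below $1/2$. A corresponding bound holds for each message that an agent computes unaided. At bounded degree, each component of an optimally triangulated DLJF is therefore optimal among symmetric methods up to a constant factor. A symmetric system as a whole costs at least $5/6$ of the square root of the DLJF's total cost, and examples show that the exponent $1/2$ is tight.**

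## I. Introduction

In a multiply sectioned Bayesian network (MSBN) [18], each of several agents holds part of a Bayesian network (BN). Inference is required to be *autonomous*: between communications, an agent must process its observations without help. Xiang, Jensen and Chen [21], continuing [20], carried lazy propagation [15] over to this setting. Their *double-linked junction forest* (DLJF) gives each agent one junction tree (JT) for its own queries and a separately triangulated junction forest (JF) for each outgoing message. On their largest test network it was 7.6 times faster than the earlier product-based method. We ask whether another runtime structure, or operations beyond multiplication and marginalization, could bring further large gains.

Earlier work on MSBNs derives the representation from a few requirements [22] or compares particular methods [19], [21]. For a single agent, Jensen and Jensen [12] argued that methods based on local calculation involve a hidden triangulation. Under complexity assumptions, tractable inference requires bounded treewidth [5], [14]. Unconditional bounds for related sums of products are known for monotone circuits [13] and for symmetric circuits of additions and multiplications [6], [7], [9]. The last three papers are the closest to ours. Their bounds are expressed through width parameters, which measure the largest cluster, and they concern one processor that is given all the tables.

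We prove a bound on the *sum* of the cluster sizes, for each agent of each individual MSBN, with the constant $5/6$. It permits arbitrary operations, and everything that the agent learned before its current observations is free. To our knowledge, such a bound is new even for a single agent. It requires that the method be symmetric, that variables have enough states relative to their degrees (ten states at degree three), and that every variable may receive a likelihood finding. We make no claim about binary variables.

The proof has three ingredients:

- A parity construction adapted from Cai, Fürer and Immerman [4]. Its use against symmetric circuits, through supports of gates, follows [1], [8].
- A bound on the orbit of a wire that loses no factor.
- A conversion of nonmonotone, shared derivations into elimination orders that nearly preserves total table size. It uses the uncrossing technique behind treewidth duality [2], [17]. Related monotonicity results for sequential search are in [3] and, for a summed cost, in [10].

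Standard terminology on BNs and JTs is used as in [11]. Section II recalls MSBNs and DLJFs. Section III defines symmetric computation. Section IV develops the conversion, and Section V proves the lower bound. Section VI compares total costs, and Section VII concludes.

## II. Overview of MSBNs and Double-Linked Junction Forests

An MSBN is a connected BN over a domain $\mathcal N$, with $|\mathcal N|\ge2$, covered by *subdomains* $N_i$, one for each agent $A_i$. Every family lies in some subdomain. The agents form a tree, the *hypertree*, in which those containing a given variable form a subtree. The *interface* of adjacent agents $A_i$ and $A_j$ is the nonempty set $N_i\cap N_j$.

Let $G$ be the moral graph of the BN and $\Delta$ its maximum degree. The local moral graph of $A_i$ is the induced subgraph $G[N_i]$. Seen from $A_i$, the *side* of a neighbor $A_j$ consists of the variables outside $N_i$ held by $A_j$ and the agents beyond it. Different sides are disjoint and nonadjacent in $G$. The side of $A_j$ is attached to $N_i$ only at $N_i\cap N_j$.

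A variable $v$ has a state set $D_v$ of size at least two. We write $\|X\|=\prod_{v\in X}|D_v|$ for the size of a table over $X$. A *finding* on $v$ is a nonnegative function $f_v$ on $D_v$. A *data set* $I$ consists of all conditional probability tables (CPTs) and one finding per variable. Their normalized product is $P(\cdot|I)$. Correctness is required only when the product is not identically zero.

For a node set $A$ of a graph $H$, let $\partial A$ be the set of nodes outside $A$ that have a neighbor in $A$, and let $\bar A=A\cup\partial A$. Suppose that some nodes are eliminated in order. Let $R_v$ be the component containing $v$ of the subgraph induced by the nodes eliminated up to and including $v$. By [16] (Lemma 4), two remaining nodes are linked exactly when a path with only eliminated interior nodes joins them. Hence the clique formed on eliminating $v$ is

$$Q(v)=\{v\}\cup\partial R_v. \tag{1}$$

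*Definition 1:* For a graph $H$ over $N$ and a set $B\subseteq N$, the `elimination cost` $\tau(H,B)$ is the minimum of $\sum_{v\in N\setminus B}\|Q(v)\|$ over all orders of $N\setminus B$.

*Definition 2:* The `torso` $H_i$ is the graph over $N_i$ in which two nodes are linked if they are joined by a path of $G$ with no interior node in $N_i$. We write $\tau_i=\tau(H_i,\emptyset)$ and, for adjacent agents, $\tau_{j\to i}=\tau(H_j,N_i\cap N_j)$.

As an illustration, let $A_1$ hold a Markov chain $h_1\to\cdots\to h_m$ in which each $h_t$ has a child $x_t$, and let it share only the $x_t$ with $A_0$. Then $\{x_1,\dots,x_m\}$ is complete in $H_0$, so $\tau_0$ is exponential in $m$ even when $G$ is a tree.

A DLJF is compiled as follows [21]. To prepare its message to $A_i$, agent $A_j$ adds to $G[N_j]$ the fill-ins received from its other neighbors and eliminates $N_j\setminus N_i$. It builds a *message JF* from the cliques and reports the fill-ins on the interface to $A_i$. Its *inference JT* is obtained by eliminating all of $N_j$ after adding the fill-ins from every neighbor. Proposition 1 expresses both structures in terms of torsos.

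*Proposition 1:* The inference JT of $A_i$ is obtained by an elimination in $H_i$. The cliques formed in preparing the message from $A_j$ to $A_i$ are those formed by eliminating $N_j\setminus N_i$ from $H_j$ in the same order.

*Proof:* We claim that after $A_j$ has eliminated $N_j\setminus N_i$, two interface nodes are linked exactly when they are joined by a path of $G$ whose interior lies in the side of $A_j$. This side consists of $N_j\setminus N_i$ and the sides of the other neighbors of $A_j$. By induction from the leaves, the received fill-ins represent the paths through those sides. Elimination concatenates these paths and the original links through $N_j\setminus N_i$, which proves the claim.

A path interior that avoids $N_i$ lies in a single side, so the first statement follows. The graph used for the message differs from $H_j$ only by the fill-ins from $A_i$. These lie within the interface and do not affect (1). □

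The clusters of a JT are the maximal sets among the $Q(v)$. Thus $\tau_i$ is at least the total table size of the best inference JT. Similarly, $\tau_{j\to i}$ accounts for all clusters of a message JF that are not contained in the interface.

## III. Symmetric Local Computation

### A. Circuits

Fix an agent with subdomain $N$ and torso $H$. Let $B$ be empty if the agent is to answer a query, and an interface if it is to send a message. The *background* of a data set consists of all CPTs of the MSBN and all findings outside $N$. Whatever was communicated before the findings on $N$ arrived is a function of the background.

*Definition 3:* A `local circuit` for $(N,B)$ is a finite acyclic network of *gates* joined by labeled, directed *wires*. Each gate $g$ has a real value $g(I)$ and is of one of three kinds.

1) For each $v\in N\setminus B$ and $a\in D_v$, there is a *finding gate* $[v,a]$ with value $f_v(a)$.
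2) The value of a *stored gate* is an arbitrary function of the background.
3) An *internal gate* applies an arbitrary operation of its own to the multiset of pairs (label, value) on its incoming wires.

Only internal gates have incoming wires. The `cost` of the circuit is its number of wires.

The cost counts the operands that are read. Labels allow operations such as division to tell their arguments apart.

Let $\Gamma_v$ be the group of even permutations of $D_v$, and let $\Gamma=\prod_{v\in\mathcal N}\Gamma_v$. An element $\gamma\in\Gamma$ turns $I$ into a data set $\gamma I$ by renaming the states in every table.

*Definition 4:* A local circuit is `symmetric` if $\Gamma$ acts on its gates, preserving kinds, operations and labeled wires, so that the following hold.

1) $\gamma[v,a]=[v,\gamma_v a]$ for finding gates, and $(\gamma g)(\gamma I)=g(I)$ for stored gates.
2) For $v\notin N$, the group $\Gamma_v$ fixes every gate.

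The first condition says that renaming states merely rearranges the computation. The second says that nothing is indexed by the states of a variable that the agent does not have. By induction along the wires,

$$(\gamma g)(\gamma I)=g(I)\quad\text{for every gate } g. \tag{2}$$

A potential over $X\subseteq N$ is an array of gates, and $\Gamma$ acts on its indices. Entrywise operations on potentials preserve symmetry, as does marginalization by sum or by maximum. Hence the local computations of all three methods in [21] are symmetric once it is fixed which variables carry findings. So is any other fixed schedule of such operations, including conditioning on the agent's own variables.

The definition does not cover sampling, methods that single out a particular state, or methods that choose their structure by inspecting the numbers.

### B. Inference and Message Tasks

*Definition 5:* An `inference circuit` is a symmetric local circuit for $(N,\emptyset)$ with the following property. For some $v\in N$ and some $\varepsilon<1/2$, it has gates $o_a$ $(a\in D_v)$ such that $\gamma o_a=o_{\gamma_v a}$ and $|o_a(I)-P(v=a|I)|\le\varepsilon$ for all $I$.

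*Definition 6:* A `message circuit` for an interface $B$ is a symmetric local circuit for $(N,B)$ with a set of output gates, each fixed by $\Gamma_v$ for all $v\notin B$. The output values and the background must together determine the distribution of $B$ given the findings outside $B$.

A message need not consist of potentials. Its entries only have to be indexed by shared variables. The sender computes it unaided, since the circuit has no access to other agents after the findings arrive.

### C. Cost of Lazy Inference

Proposition 2 gives the upper bound that we shall match. We let lazy propagation follow an optimal elimination order, keeping one cluster $Q(v)$ for each eliminated variable. The time needed to find the order is not counted.

*Proposition 2:* Lazy inference with DLJF yields an exact inference circuit, for all variables of $N$ at once, and a message circuit for each interface. Each has cost $O(\Delta^2\,\tau(H,B))$.

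*Proof:* The stored gates hold the agent's CPTs and the incoming potentials. During elimination, the current potentials derive from disjoint sets of CPTs and findings. A variable $v$ occurs in at most $\Delta+1$ CPTs and one finding, so at most $\Delta+2$ current potentials contain it. By Proposition 1, their domains lie in $Q(v)$ when $v$ is eliminated. Multiplying them and summing out $v$ takes $O(\Delta\|Q(v)\|)$ wires. This suffices for a message.

For inference, the outward pass computes at $Q(v)$ at most one message for each potential absorbed there, and the marginal of $v$. These are $O(\Delta)$ computations of the same cost. □

## IV. From Derivations to Elimination Orders

A circuit need not follow an elimination order. It may sum out a large set of variables, use the result for only part of that set, and share intermediate results among overlapping sets. This section shows that such freedom saves little. Throughout, $H$ is any graph over $N$, and every variable has at least $\kappa\ge2$ states.

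*Definition 7:* A `derivation` for $(H,B)$ is a sequence of steps $(C_t,Z_t)$, with $Z_t\subseteq C_t\subseteq N\setminus B$, such that each component of $H[C_t\setminus Z_t]$ is contained in some $C_s$ with $s<t$. It is `complete` if each component of $H-B$ is contained in some $C_t$. Its `cost` is $\sum_t\|Z_t\cup\partial C_t\|$.

An elimination order gives the complete derivation with steps $(R_v,\{v\})$. In a general derivation, $C_s$ may extend beyond a set $C_t$ that uses it, and it is paid for once however often it is used.

### A. Boundaries and Budgets

Proposition 3 records two uncrossing inequalities.

*Proposition 3:* For all $R,E\subseteq N$,

$$\|\partial(R\cap E)\|\;\|\partial(R\cup E)\|\le\|\partial R\|\;\|\partial E\|, \tag{3}$$

$$\|\partial(R\setminus\bar E)\|\;\|\partial(E\setminus\bar R)\|\le\|\partial R\|\;\|\partial E\|. \tag{4}$$

*Proof:* It suffices that each node occurs at least as often on the right as on the left.

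A node of $\partial(R\cap E)$ has neighbors in both sets and lies outside at least one. A node of $\partial(R\cup E)$ lies outside both and has a neighbor in at least one. Either kind is in $\partial R\cup\partial E$, and a node of both kinds is in $\partial R\cap\partial E$. This proves (3).

A node $x\in\partial(R\setminus\bar E)$ lies in $\bar R$. It is not in $E$, because it has a neighbor outside $\bar E$. If $x\notin R$, then $x\in\partial R$. If $x\in R$, then $x\in\bar E$, so $x\in\partial E$. The same holds with $R$ and $E$ exchanged. A node in both boundaries on the left of (4) lies in $\bar R\cap\bar E$ and outside $R\cup E$, hence in $\partial R\cap\partial E$. □

A *budget* is a nonnegative function $b$ on $N$. A set $A$ is *affordable* if it can be eliminated from $H$ in an order with $\|Q(v)\|\le b(v)$ for all $v\in A$. By (1), each component of an affordable set is affordable, and so is a union of disjoint, nonadjacent affordable sets. Proposition 4 gives a condition for other subsets.

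*Proposition 4:* Let $A$ be affordable and $A'\subseteq A$. If $\|\partial(R\cap A')\|\le\|\partial R\|$ for all $R\subseteq A$, then $A'$ is affordable.

*Proof:* Restrict the order of $A$ to $A'$. For $v\in A'$, the new set $R'_v$ is a component of $H[R_v\cap A']$. Hence $\partial R'_v\subseteq\partial(R_v\cap A')$, and $\|Q(v)\|$ does not grow. □

### B. Absorbing One Step

Algorithm 1 pays for one step of a derivation. It maintains an affordable set $A$ and a set $Y$ that separates $A$ from the rest of the graph.

*Algorithm 1—Absorb:* Let $Z\subseteq C$ be such that each component of $H[C\setminus Z]$ is contained in an affordable set. Put $X=Z\cup\partial C$.

(1) Set $A=\emptyset$ and $Y=X$.

(2) While $C\not\subseteq A\cup Y$, repeat:

- Take a component $D$ of $H-(A\cup Y)$ that meets $C$, and an affordable set $E_0\supseteq D$.
- Among the sets $E$ with $D\subseteq E\subseteq E_0$, take one that minimizes $\|\partial E\|$.
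- Replace $A$ by $E\cup(A\setminus\bar E)$ and $Y$ by $\partial E\cup(Y\setminus\bar E)$.

(3) List $Y\cap C$ as $y_1,\dots,y_m$, and add $\|X\|/\kappa^{k-1}$ to $b(y_k)$ for each $k$.

*Proposition 5:* Absorb is well defined and terminates. It raises budgets only on $C$, by at most $\frac{\kappa}{\kappa-1}\|X\|$ in total. Afterwards, $C$ is contained in an affordable set.

*Proof:* We show that the loop preserves the following conditions, which hold initially:

$$A\text{ is affordable},\quad A\cap Y=\emptyset,\quad \partial A\subseteq Y,\quad X\subseteq A\cup Y,\quad \|Y\|\le\|X\|.$$

The set $D$ is connected, meets $C$ and avoids $Z\cup\partial C$. It therefore lies in a component of $H[C\setminus Z]$, so $E_0$ exists. Since $\partial A\subseteq Y$, the set $D$ has no neighbor in $A$, and $\partial D\subseteq Y$.

For $R\subseteq E_0$, the set $R\cup E$ lies between $D$ and $E_0$, so $\|\partial(R\cup E)\|\ge\|\partial E\|$. By (3), $\|\partial(R\cap E)\|\le\|\partial R\|$. By Proposition 4, $E$ is affordable.

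For $R\subseteq A$, the set $\bar R\subseteq A\cup Y$ avoids $D$. Hence $E\setminus\bar R$ lies between $D$ and $E_0$, and $\|\partial(E\setminus\bar R)\|\ge\|\partial E\|$. By (4), $\|\partial(R\setminus\bar E)\|\le\|\partial R\|$. By Proposition 4, $A\setminus\bar E$ is affordable. It is disjoint from $E$ and not adjacent to it, so the new set $A'$ is affordable.

The new sets $A'$ and $Y'$ are disjoint, and their union is $A\cup Y\cup\bar E$. This union contains $X$ and every neighbor of $A'$. Since $\partial D\subseteq Y\cap\bar E$ and $\|\partial E\|\le\|\partial D\|$,

$$\|Y'\|=\|\partial E\|\,\|Y\setminus\bar E\|\le\|\partial D\|\,\|Y\setminus\partial D\|=\|Y\|.$$

All the conditions are thus preserved. Each round adds $D$ to $A\cup Y$, so the loop ends.

At that point $\bar A\cup\bar C\subseteq A\cup Y$. Eliminate $A$ within its budget, and then $y_1,\dots,y_m$. All eliminated nodes lie in $A\cup C$, so (1) gives $Q(y_k)\subseteq Y\setminus\{y_1,\dots,y_{k-1}\}$. Therefore $\|Q(y_k)\|\le\|X\|/\kappa^{k-1}$. With the new budget, the set $A\cup(Y\cap C)\supseteq C$ is affordable. Summing the geometric series bounds the increase. □

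Theorem 1 follows by absorbing the steps one after another.

*Theorem 1:* Every complete derivation for $(H,B)$ has cost at least $(1-1/\kappa)\,\tau(H,B)$.

*Proof:* Start with $b=0$ and apply Absorb to each step in turn. Budgets never decrease, so its precondition always holds. The budget stays zero on $B$, so affordable sets avoid $B$.

At the end, each component of $H-B$ is contained in an affordable set and is therefore a component of that set. Hence each is affordable, and so is their union $N\setminus B$. Thus $\tau(H,B)\le\sum_v b(v)$, which is at most $\kappa/(\kappa-1)$ times the cost of the derivation. □

## V. Lower Bound for Local Computation

We now extract from any inference or message circuit a complete derivation that costs no more than the circuit. The following assumption is used throughout the section.

*Definition 8:* An MSBN is `rich` if $|D_v|\ge2^{\ell(v)}+2$ for every variable $v$, where $\ell(v)=\max(2,\deg_G v)$.

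In particular, every variable has at least six states.

### A. Supports and Orbits

The *support* $S(g)$ of a gate is the set of variables $v$ such that $\Gamma_v$ does not fix $g$. It is a subset of $N$. Since $\Gamma_v$ is normal in $\Gamma$, all gates in an orbit have the same support. Proposition 6 implies that an orbit is at least as large as a table over its support. The proof uses standard facts on subgroups of direct products.

*Proposition 6:* Let $\Lambda$ be a subgroup of $\Gamma$, and let $S=\{v:\Gamma_v\not\subseteq\Lambda\}$. Then $[\Gamma:\Lambda]\ge\|S\|$.

*Proof:* Each $\Gamma_v$ is simple and nonabelian. We use induction on the number of factors, the case $S=\emptyset$ being trivial. Take $v\in S$, put $k=|D_v|$ and $\Gamma'=\prod_{u\ne v}\Gamma_u$, and let $\Pi$ be the projection of $\Lambda$ to $\Gamma_v$.

Suppose that $\Pi\ne\Gamma_v$. By simplicity, $\Gamma_v$ acts faithfully on the cosets of $\Pi$. As $k!/2>(k-1)!$, there are at least $k$ cosets. By induction,

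$$[\Gamma:\Lambda]=[\Gamma_v:\Pi]\,[\Gamma':\Lambda\cap\Gamma']\ge k\,\|S\setminus\{v\}\|=\|S\|.$$

Suppose that $\Pi=\Gamma_v$. Then $\Lambda\cap\Gamma_v$ is a proper normal subgroup of $\Gamma_v$, so it is trivial. Hence $\Lambda$ is the graph of a surjective homomorphism $\varphi:\Lambda'\to\Gamma_v$, where $\Lambda'$ is the projection of $\Lambda$ to $\Gamma'$. Consequently,

$$[\Gamma:\Lambda]=(k!/2)\,[\Gamma':\Lambda']\ge k^2\,[\Gamma':\Lambda'].$$

Consider $u\in S\setminus\{v\}$ with $\Gamma_u\subseteq\Lambda'$. The image $\varphi(\Gamma_u)$ is normal in $\Gamma_v$, and it is nontrivial because $\Gamma_u\not\subseteq\Lambda$. So $\varphi$ maps $\Gamma_u$ isomorphically onto $\Gamma_v$, and $|D_u|=k$. There is at most one such $u$, since distinct factors commute and $\Gamma_v$ is nonabelian. Induction now gives $[\Gamma':\Lambda']\ge\|S\|/k^2$. □

Apply this to the joint stabilizer of two gates $h$ and $g$. If a wire leads from $h$ to $g$, then at least $\|S(h)\cup S(g)\|$ wires lead from the orbit of $h$ to the orbit of $g$.

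### B. Test Data

For each variable $v$, identify $2^{\ell(v)}$ of its states with bit vectors, called *codes*. A code has one bit for each link of $G$ at $v$, and a spare bit if $v$ has degree one. Its *parity* is the sum of its link bits modulo two. Name two further states $*$ and $\bot$.

Fix $0<\delta<1-2\varepsilon$, taking $\varepsilon=0$ for a message circuit. Give each configuration of the family of $v$ a weight:

- The weight is $1$ if all its states are codes and, for each link inside the family, the two ends have the same bit for that link.
- The weight is $\delta$ if all its states are $*$.
- The weight is $0$ otherwise.

For $a\ne\bot$, let the CPT entry of $v=a$ be the weight divided by $|D_v|$. The remaining probability goes to $\bot$.

For $t\in\{0,1\}$, let the finding $f_v^t$ be $1$ on $*$ and on the codes of parity $t$, and $0$ elsewhere. The data set $I_\emptyset$ consists of these CPTs and all the findings $f_v^0$. For $r\in N$, the data set $I_r$ has $f_r^1$ in place of $f_r^0$. All these data sets have the same background.

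The *flip* of a link $e$ inverts the bit for $e$ in every code at both ends of $e$, and fixes all other states. At an end $v$ it is a product of $2^{\ell(v)-1}$ transpositions, so it belongs to $\Gamma$.

*Proposition 7:* The test data have the following properties.

1) The product of the flips along a walk in $G$ from $r\in N$ to $r'\in N$ maps $I_r$ to $I_{r'}$.
2) For every variable $v$ and every $r\in N$, we have $P(v=*|I_r)=1$ and $P(v=*|I_\emptyset)\le\delta$.

*Proof:* A flip preserves every CPT. Indeed, in a family containing both ends of the link both bits are inverted, and a family containing only one end does not constrain that bit. The flip exchanges $f^0$ and $f^1$ at the two ends. Along a walk these exchanges cancel except at $r$ and $r'$, which proves 1).

Consider a configuration of positive posterior probability. The findings allow only codes and $*$. Since $G$ is connected and each link lies in a family, either all states are $*$, or all are codes that agree on every link. In the latter case the parities sum to zero, which $I_r$ forbids. Before normalization, the all-$*$ configuration has weight $\delta^{|\mathcal N|}/\|\mathcal N\|$ under every test data set. Under $I_\emptyset$, the all-zero codes have weight $1/\|\mathcal N\|$. This proves 2). □

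### C. What a Gate Detects

A gate $g$ *detects* $r\in N$ if $g(I_r)\ne g(I_\emptyset)$. Let $W(g)$ be the set of nodes detected by some gate in the orbit of $g$. Findings on $B$ are not read, so $W(g)\subseteq N\setminus B$.

Call a set $C\subseteq N$ *free* for $g$ if, for all $r,r'\in C$, some $\gamma\in\Gamma$ fixes $g$ and maps $I_r$ to $I_{r'}$. Every component of $H-S(g)$ is free for $g$. To see this, expand a path within the component into a walk of $G$ by Definition 2. The added nodes lie outside $N$, so the walk avoids $S(g)$, and its flips fix $g$.

Proposition 8 shows that a gate cannot detect a free set by combining inputs whose orbits each detect only part of it.

*Proposition 8:* Let $C$ be free for $g$, and let $g$ detect some $r\in C$. Then $g$ detects every node of $C$. If $g$ is internal, then $C\subseteq W(h)$ for some input $h$ of $g$.

*Proof:* By (2), $g(I_{r'})=g(I_r)$ for all $r'\in C$, which gives the first statement.

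Suppose that the second fails, and consider an orbit $O$ containing an input of $g$. There is a node $r'\in C$ that no gate of $O$ detects. Take $\gamma$ that fixes $g$ and maps $I_r$ to $I_{r'}$. It permutes the wires from $O$ to $g$ and preserves their labels. For $h\in O$,

$$h(I_r)=(\gamma h)(I_{r'})=(\gamma h)(I_\emptyset).$$

So these wires deliver the same multiset of labeled values under $I_r$ and under $I_\emptyset$. This holds for every such $O$. Hence $g(I_r)=g(I_\emptyset)$, a contradiction. □

A *region* of $g$ is a component of $H-S(g)$ that meets $W(g)$. Regions depend only on the orbit of $g$. A stored gate has none, because it detects nothing. A finding gate $[v,a]$ has none, because its support is $\{v\}$ and it can detect only $v$.

By Proposition 8, applied to a detecting gate in the orbit, each region of an internal gate $g$ is contained in $W(g)$, and also in $W(h)$ for some input $h$ of $g$.

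### D. Complexity Analysis

Theorem 2 is the main result.

*Theorem 2:* In a rich MSBN, every symmetric inference circuit of an agent $A_i$ has cost at least $\frac56\tau_i$. Every symmetric message circuit from $A_j$ to $A_i$ has cost at least $\frac56\tau_{j\to i}$.

*Proof:* The *depth* of a gate is the length of a longest path ending at it. It is constant on orbits. We process the orbits of internal gates by increasing depth, and build a derivation with two properties:

- Every region of a processed orbit is contained in some $C_t$.
- The cost is at most the number of wires entering processed orbits.

Let $g$ represent the next orbit. Choose inputs $h_1,\dots,h_p$ of $g$, one from each orbit that contains an input. Assign each region $C$ of $g$ to some $h_k$ with $C\subseteq W(h_k)$, and put $Z=C\cap S(h_k)$.

A component of $H[C\setminus Z]$ avoids $S(h_k)$ and lies in $W(h_k)$. It is therefore contained in a region of $h_k$, and hence in an earlier $C_s$. If $Z$ is empty, this applies to $C$ itself and nothing is added. Otherwise, append the step $(C,Z)$. The first property is preserved.

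For each appended step, $\partial C\subseteq S(g)$. The sets $Z$ of the steps assigned to $h_k$ are disjoint nonempty subsets of $S(h_k)\setminus S(g)$. A sum of numbers that are each at least two is at most their product. These steps therefore cost at most

$$\|S(g)\|\sum_Z\|Z\|\le\|S(g)\cup S(h_k)\|.$$

By Proposition 6, at least this many wires lead from the orbit of $h_k$ to that of $g$. Different $k$ give different wires, so the second property is preserved.

For a message circuit, process all orbits. Let $r\in N\setminus B$. The distribution of $B$ given the findings outside $B$ differs between $I_r$ and $I_\emptyset$. Otherwise, multiplying by their common findings on $B$ would give equal posteriors on $B$, contrary to Proposition 7. The backgrounds are equal, so some output $o$ detects $r$. Since $S(o)\subseteq B$, the component of $H-B$ containing $r$ lies in a region of $o$. The derivation is thus complete.

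For an inference circuit, consider $o=o_*$. For every $r\in N$,

$$o(I_r)\ge1-\varepsilon>\delta+\varepsilon\ge o(I_\emptyset).$$

So $o$ detects every node of $N$. All flips fix $o$, so $N$ is free for $o$. The gate $o$ is internal: stored gates detect nothing, and a finding gate fixed by all flips belongs to a state that is not a code and also detects nothing. By Proposition 8, some input $h$ of $o$ has $W(h)=N$.

Process only the orbits of depth less than that of $o$. Every component of $H-S(h)$ is a region of $h$, so we may append the step $(N,S(h))$, which completes the derivation. Its cost $\|S(h)\|$ is at most the number of wires entering the orbit of $o$, and these have not yet been counted.

In both cases we have a complete derivation that costs no more than the circuit. Theorem 1 with $\kappa=6$ finishes the proof. □

*Corollary 1:* For rich MSBNs of bounded moral degree, the least cost of a symmetric inference circuit is $\Theta(\tau_i)$, and that of a symmetric message circuit is $\Theta(\tau_{j\to i})$. Lazy inference with an optimally triangulated DLJF attains both.

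*Proof:* Combine Theorem 2 and Proposition 2. □

With one agent, Corollary 1 says that JT propagation is optimal among symmetric methods, up to a constant factor, on every rich BN of bounded moral degree. In the Markov chain illustration of Section II, let $G$ be a tree of degree at most three and let each variable have ten states. Then symmetric inference at $A_0$ costs at least $\frac56\,10^m$, whatever was communicated beforehand.

Two extensions need no new argument. First, the zeros in the weights and findings can be replaced by a small positive number. Part 1) of Proposition 7 is unchanged, and the gap in part 2) persists by continuity. So the bound holds for circuits that are correct only on strictly positive data. Second, if richness holds only for the degrees in a connected spanning subgraph of $G$, bits can be placed on the links of that subgraph alone. The bound then holds for the torsos of the subgraph.

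## VI. Comparison of Total Cost

Theorem 2 treats one task at a time. Agents might still save by sharing work among messages, or by having one agent compute a message for another. Define a *symmetric system* to be an inference circuit for each agent, together with any communication procedure that supplies the stored values. Its cost is the number of operands read in the circuits and in the procedure. We compare it with the total elimination cost of the best DLJF,

$$T=\sum_i\tau_i+\sum_{j\to i}\tau_{j\to i},$$

where the second sum runs over ordered pairs of adjacent agents. Proposition 9 bounds each message by the two inference JTs that it connects.

*Proposition 9:* In every MSBN, $\tau_{j\to i}\le\tau_i\,\tau_j$.

*Proof:* Let $B=N_i\cap N_j$, and let $C$ be a component of $H_j-B$. A link of $H_j$ with an end in $C$ cannot arise from a path through the side of $A_i$, since such a path has both ends in $B$. Hence any two nodes of $\partial C$ are joined by a path of $G$ whose interior avoids $N_i$. So $\partial C$ is complete in $H_i$. A complete set lies in the clique of its first eliminated node, which gives $\|\partial C\|\le\tau_i$.

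Restrict an optimal order for $\tau_j$ to $N_j\setminus B$. For $v\in C$, the new set $R'_v$ is a component of $H_j[R_v\setminus B]$ and lies in $C$. Hence $\partial R'_v\subseteq\partial R_v\cup\partial C$. The size of each clique table grows by a factor of at most $\tau_i$. □

Theorem 3 gives the largest possible saving in the exponent.

*Theorem 3:* In a rich MSBN, every symmetric system costs at least $\frac56\sqrt T$. Conversely, for every $\eta>0$ there is a rich MSBN with three agents that has an exact symmetric system of cost at most $T^{1/2+\eta}$. This system uses only multiplication, marginalization and final normalization of potentials within subdomains.

*Proof:* Let $L=\sum_i\tau_i$. By Proposition 9,

$$T\le\sum_i\tau_i^2+\sum_{i\ne j}\tau_i\tau_j=L^2.$$

By Theorem 2, the inference circuits alone cost at least $\frac56L\ge\frac56\sqrt T$.

For the converse, let $w\ge2$. Take roots $X=\{x_1,\dots,x_w\}$, and a root $h$ with children $Y=\{y_1,\dots,y_w\}$. For each pair $(s,t)$, add a child $z_{st}$ of $x_s$ and $y_t$, and let $Z$ be the set of these children. Add a child $u$ of $x_1$. The hypertree is $A_0-A_1-A_2$, with

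$$N_0=X\cup\{u\},\qquad N_1=X\cup Y\cup Z,\qquad N_2=X\cup Y\cup\{h\}.$$

The priors of $X$ are assigned to $A_0$. Every variable has $k=2^{2w+1}+2$ states. Since $\Delta=2w+1$, the MSBN is rich.

In $H_1$, the set $Y$ is complete because of $h$, and moralization links every $y_t$ to all of $X$. When $A_1$ prepares its message to $A_0$, the clique of the first eliminated $y_t$ therefore contains $X\cup Y$. Hence $T\ge k^{2w}$. Lazy propagation does form a table of this size, since it multiplies the potential over $Y$ received from $A_2$ by potentials involving each $x_s$.

Every other task has cliques of at most $w+1$ variables. The other three messages eliminate $u$, $Z$ and $h$, respectively. For inference, $A_1$ eliminates $Z,X,Y$ in this order, $A_2$ eliminates $X$ first, and $A_0$ has only $w+1$ variables. We perform these tasks as in the DLJF.

The remaining message is delegated. In its ordinary message, $A_1$ sends $A_2$ the potentials over $\{x_s,y_t\}$ obtained by eliminating $Z$, together with its findings on $Y$. Agent $A_2$ combines these with its own tables. It eliminates each $y_t$ in a table over $X\cup\{y_t,h\}$, and then eliminates $h$. The result is the required potential over $X$, which $A_1$ forwards to $A_0$.

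The system costs $w^{O(1)}k^{w+2}$ in total. For large $w$, this is at most $k^{w+3}\le T^{1/2+3/(2w)}$. □

The example does not conflict with Theorem 2, because $A_1$ consults $A_2$ after its findings arrive. Agent $A_2$ can do better because it may keep its private variable $h$ until the end.

## VII. Conclusion

We have shown that, for rich MSBNs with likelihood findings, the table sizes of an optimally triangulated DLJF are necessary for every symmetric method. At bounded degree, no choice of operations or prior communication improves autonomous inference, or the unaided computation of a message, by more than a constant factor. Any larger saving within this class must come from sharing or delegating message computations. That can bring the total cost down to about its square root, and no further.

The bounds do not apply to methods that break the symmetry among states or index data by other agents' private variables. Nor do they apply to binary domains, such as the digital system tested in [21]. The optimal cost in those cases is not settled here.
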